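# Interpolation Explores: Nonparametric Contextual Bandit Problem with a Greedy Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed contextual bandit problem with $\beta$-Hölder mean rewards on $[0,1]^d$, where $\beta\le1$. Known rate-optimal algorithms explore deliberately, and greedy least squares is known to fail. We show that overfitting can replace deliberate exploration. Our learner fits each arm with Shepard's singular-kernel estimator, which passes through every noisy reward. It refits on all of its data in every round and, after a short initialization, always draws the arm with the highest prediction. For every fixed $K$, we determine its worst-case regret up to logarithmic factors when the exponent of the singularity lies in $(d/2,2d/3]$. As the exponent decreases to $d/2$, the regret reaches the minimax rate $\tilde O(T^{(\beta+d)/(2\beta+d)})$. For the binned estimator, removing the singularity makes the regret polynomially worse.

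## 1 Introduction

In the multi-armed bandit problem (Robbins, 1952; Lai and Robbins, 1985), a learner repeatedly draws one of $K$ arms and sees only the reward of that arm. In the contextual version, it first observes a covariate, which makes the problem a standard model of personalized recommendation (Li et al., 2010). When the mean rewards are only assumed to be smooth, existing algorithms explore by randomizing (Yang and Zhu, 2002; Qian and Yang, 2016), by adding confidence bonuses (Rigollet and Zeevi, 2010; Slivkins, 2014), or by cycling through the arms that have not been eliminated (Perchet and Rigollet, 2013).

Modern reward models often fit their training data exactly, and the theory of benign overfitting explains why they can still predict well (Belkin et al., 2019; Bartlett et al., 2020). Komiyama and Imaizumi (2023) brought this theory to bandits. They combined the minimum-norm interpolator with explore-then-commit (EtC), optimized the length of the exploration phase, and asked whether a more adaptive algorithm could do better. Iwazaki et al. (2025) extended the approach to kernel interpolation. In these works interpolation is shown to be harmless, and exploration is supplied separately.

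The opposite approach is to act greedily, which is often competitive in experiments (Bietti et al., 2021). Its near-optimal guarantees rely on parametric rewards and diverse contexts, so that data from one region can be extrapolated to another (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) prove that greedy least squares fails on almost all discretized Lipschitz contextual bandits. They suggest that a parametric structure is needed for greedy algorithms to succeed.

We show that a greedy learner is nearly minimax optimal in the nonparametric problem when it uses a classical interpolating estimator (Shepard, 1968). The reason is that an interpolator memorizes bad luck. Near an unlucky reward the prediction dips, and another arm is drawn there. At the edge of the range in which interpolation is known to be rate-optimal for regression, these dips are frequent enough to keep every good arm in use. They are also rare enough to preserve the minimax regret rate.

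We make three contributions. First, we bound the error of the interpolator under any adaptive sampling rule (Lemma 1). Second, we prove that the greedy learner never abandons a nearly optimal arm in any part of the context space (Theorem 2). Third, we derive its regret rate (Theorem 3 and Corollary 4) and matching lower bounds (Proposition 5). To our knowledge, this is the first nearly minimax guarantee for a greedy algorithm in the Hölder contextual bandit problem.

## 2 Preliminary

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$, $\ell=\log T$, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c$ and $C$ may change between lines. They depend only on $K$, $d$ and the constants in Assumptions 1 and 2. All results are for $T$ above a threshold that depends on the same quantities. The notation $\tilde O$ hides powers of $\ell$.

### 2.2 Problem Setup

Fix $K\ge2$. In round $t\in[T]$, the learner observes a context $X(t)\in[0,1]^d$, draws an arm $I(t)\in[K]$, and receives
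$$Y(t)=f_{I(t)}(X(t))+\xi(t).$$
The contexts are i.i.d., and the functions $f_i:[0,1]^d\to[0,1]$ are unknown. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i f_i(X(t))-f_{I(t)}(X(t))\Big).$$

### 2.3 Interpolation with Singular Kernels

Let $1/h$ be an integer, and partition $[0,1]^d$ into cubes of side $h$, called *bins*. The *window* $W(x)$ is either the closed ball of radius $2\sqrt d\,h$ around $x$ (the sliding estimator) or the bin containing $x$ (the binned estimator). Unless stated otherwise, our results hold for both.

For $a>0$, the estimate of $f_i$ at the start of round $t$ is
$$\hat f_{i,t}(x)=\frac{\sum_s Y(s)\,\|x-X(s)\|^{-a}}{\sum_s\|x-X(s)\|^{-a}},\tag{1}$$
where the sums run over $s<t$ with $I(s)=i$ and $X(s)\in W(x)$. We set it to zero if there is no such $s$. At a sample of arm $i$, it extends continuously to the observed reward.

For i.i.d. data and $a<d/2$, the sliding estimator attains the minimax regression rate (Belkin et al., 2019). For $a=d$ and no window, it is consistent (Devroye et al., 1998). For $a=0$, it is an ordinary local average and does not interpolate.

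## 3 Greedy with Interpolation

**Algorithm 1 (Greedy with interpolation).** The inputs are $a$, $h$ and $T_0$.

1. For $t=1,\dots,T_0$, draw the arms cyclically.
2. For $t=T_0+1,\dots,T$, observe $X(t)$ and draw $I(t)\in\arg\max_i\hat f_{i,t}(X(t))$, breaking ties by index.

The algorithm is deterministic, uses no confidence bounds, and discards no data.

## 4 Theory of Greedy with Interpolation

### 4.1 Assumptions

**Assumption 1 (Contexts and smoothness).** The contexts have a density between $1/\kappa$ and $\kappa$. For some $\beta\in(0,1]$ and $L>0$, every arm satisfies $|f_i(x)-f_i(y)|\le L\|x-y\|^\beta$.

**Assumption 2 (Noise).** Given the past, $X(t)=x$ and $I(t)=i$, the noise has a law $\nu_{i,x}$ that is centered and $\sigma$-sub-Gaussian. For some $\sigma_0>0$, we have $\nu_{i,x}((-\infty,-\sigma_0])\ge\sigma_0$ for all $i,x$.

The last condition says that there is noise to overfit. It holds for Gaussian noise, and for Bernoulli rewards with means bounded away from $0$ and $1$. We impose no gap or margin condition.

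### 4.2 Overfitting Regime

Define
$$\gamma=a/d,\qquad m=Th^d,\qquad m_0=T_0h^d,\qquad \varepsilon=m^{\gamma-1}.$$
Thus $m$ and $m_0$ are the average numbers of rounds and of initial rounds per bin. The quantity $\varepsilon$ is the scale of the stochastic error of (1) with $m$ samples per bin.

**Definition 1.** The inputs $(a,h,T_0)$, with $T_0<T$, are *admissible* if
$$\tfrac12<\gamma\le\tfrac23,\qquad h^\beta\le\varepsilon,\qquad m_0^{\gamma-1/2}\ge\ell^{21K^2}.$$

The second condition says that the stochastic error dominates the bias. To read the third, rescale a bin with $n$ samples to unit size. The nearest sample has weight about $n^\gamma$, while a sum of $n$ noise terms has size $\sqrt n$. The condition makes the former larger for all $n\ge m_0$.

### 4.3 Estimation Error under Adaptive Sampling

Let $N_i(Q,t)$ be the number of draws of arm $i$ in bin $Q$ before round $t$. We write $N_i(t)$ when $Q$ is the bin of $X(t)$.

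**Lemma 1.** *Suppose Assumptions 1–2 and $1/2\le\gamma\le2/3$. Under any policy, there are random variables $\zeta(t)\ge0$ with $\mathbb E\zeta(t)\le C\ell$ such that, with probability at least $1-T^{-2}$,*
$$|\hat f_{i,t}(X(t))-f_i(X(t))|\le Ch^\beta+C\sqrt\ell\,\zeta(t)^\gamma N_i(t)^{\gamma-1}$$
*for all $t\le T$ and all $i$ with $N_i(t)\ge1$.*

This controls the total error of the arms that are drawn. The difficulty for a greedy learner is the best arm, which may be underestimated and then never drawn again.

### 4.4 Exploration by Overfitting

Call arm $i$ a *candidate* in bin $Q$ if $f_i\ge\max_jf_j-\varepsilon$ at the center of $Q$.

**Theorem 2.** *Suppose Assumptions 1–2, and run Algorithm 1 with admissible inputs. With probability at least $1-T^{-2}$, for every bin $Q$, every candidate $i$ in $Q$ and every $T_0<t\le T$,*
$$N_i(Q,t)\ge c\,\ell^{-20K^2}\,t\,h^d .$$

*Proof sketch.* Suppose that a candidate is rarely drawn. Consider $K$ contexts that fall very close together and all carry negative noise. An arm drawn at one of them memorizes that noise and looks bad at the later ones. So the candidate is drawn at one of the $K$ contexts, unless its own estimate there is low. Since the candidate has few samples, a union bound over all its possible sample sets shows that its estimate can avoid being low only on a small region.

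On the other hand, the noise part of the numerator of (1) is a martingale at each location, and its spatial integral is small. If it is very negative on half of a region, optional stopping produces many locations where it stays nonnegative for a long period. This contradicts the first conclusion. The full proof is in Appendix D. ∎

### 4.5 Regret Bound

**Theorem 3.** *Suppose Assumptions 1–2. With admissible inputs, Algorithm 1 satisfies*
$$R(T)\le T_0+\ell^{11K^2}\,T\varepsilon .$$

*Proof sketch.* The regret in a round is at most the error of the drawn arm plus that of a candidate, up to $Ch^\beta$. We apply Lemma 1 to both, and use Theorem 2 for the sample size of the candidate. ∎

**Corollary 4.** *Suppose Assumptions 1–2, and let $h=1/\lceil T^{1/(2\beta+d)}\rceil$.*

*(i) With $\gamma=\frac12+\frac{42K^2\log\ell}{\log m}$ and $T_0=\lceil T/\sqrt m\rceil$,*
$$R(T)\le C\,\ell^{53K^2}\,T^{\frac{\beta+d}{2\beta+d}} .$$

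*(ii) Fix $\eta\in(0,1/6]$. With $\gamma=\frac12+\eta$ and $T_0=\lceil h^{-d}\ell^{21K^2/\eta}\rceil$, as $T\to\infty$,*
$$R(T)=\tilde O\big(T^{\frac{\beta+d}{2\beta+d}+\eta}\big).$$

In (ii), the kernel exponent is fixed and the initialization takes only polylogarithmically many rounds per bin. About $\ell$ such rounds per bin are needed just to make every window nonempty.

### 4.6 Matching Lower Bounds

The minimax regret under Assumptions 1–2 is of order at least $T^{(\beta+d)/(2\beta+d)}$ (Rigollet and Zeevi, 2010; Slivkins, 2014). We recall the argument in Appendix E. Hence Corollary 4(i) is optimal among all algorithms up to logarithmic factors. The next result shows that our analysis is tight for each exponent, and that the singularity is essential for the binned estimator.

**Proposition 5.** *Let the contexts be uniform and the noise standard Gaussian. Let $R_{\max}(T)$ be the worst-case regret of Algorithm 1 over mean rewards satisfying Assumption 1.*

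*(i) For admissible inputs, $R_{\max}(T)\ge c\,(T_0+\ell^{-20K^2}T\varepsilon)$.*

*(ii) Let $K=2$, and use the binned estimator with $a=0$. For all $h$ and $T_0\le T$ with $m_0\ge100$,*
$$R_{\max}(T)\ge c\max\{T_0,\ T/\sqrt{m_0},\ Th^\beta\}\ge c\,T^{\frac{2\beta+d}{3\beta+d}} .$$

For example, take $\beta=d=1$, with $h$ and $T_0$ as in Corollary 4(ii). Averaging the rewards within each bin gives worst-case regret at least $T/\mathrm{polylog}(T)$. Interpolating them gives $\tilde O(T^{2/3+\eta})$.

## A Limitations

- **Logarithmic factors.** The exponent of $\log T$ is of order $K^2$. The results identify rates for fixed $K$ and are not informative at practical horizons. We report no experiments.
- **Tuning and smoothness.** The inputs depend on $T$ and $\beta$, and an initialization is required. We do not treat $\beta>1$ or the faster rates available under a margin condition.
- **Other estimators.** Proposition 5(ii) concerns averages over bins. We do not determine the regret for $0<a\le d/2$, for sliding averages, or for minimum-norm interpolators.

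## B Comparison with Other Forms of Implicit Exploration

Context diversity (Kannan et al., 2018; Bastani et al., 2021) helps through extrapolation. Our binned estimator shares no information between bins, and our results include constant mean rewards, so the mechanism is different. Nor is there a conflict with Slivkins et al. (2025), whose learner uses least squares within the true class on finitely many contexts.

Bootstrap methods (Kveton et al., 2019) and cross-validated early stopping (Li et al., 2026) explore through randomness in the training procedure. Here the randomness comes from the exact position of the context. One could also extract random bits from that position and simulate any randomized algorithm. Theorem 2 shows that a standard regression estimator already explores at the right rate without such a device.

## C Proof of the Error Bound

In Appendices C and D we measure contexts in units of $h$. This leaves the normalized weights in (1) unchanged. Bins become unit cubes, and windows lie within distance $2\sqrt d$, so every weight in a window is at least $c$.

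**Proof of Lemma 1.** Let $p_{i,s}(x)$ be the normalized weights in (1). By smoothness,
$$\Big|\hat f_{i,t}(x)-f_i(x)-\sum_sp_{i,s}(x)\xi(s)\Big|\le Ch^\beta.\tag{2}$$

*Concentration.* Condition on all contexts. Except with probability $CT^{-8}$, their pairwise distances exceed $T^{-10}$. Fix $t$ and $i$. Let $Z=\sum_s\xi(s)\|X(t)-X(s)\|^{-a}$, summed as in (1), and let $V$ be the sum of the squared weights. The coefficients are predictable, so the exponential supermartingale gives
$$\mathbb P(|Z|>y,\ V\le V_0)\le2e^{-y^2/(2\sigma^2V_0)}.$$
A nonzero $V$ lies in $[c,T^{21d}]$. Take a union bound over dyadic $V_0$, over $t$ and over $i$. With probability at least $1-T^{-2}$,
$$\Big|\sum_sp_{i,s}(X(t))\xi(s)\Big|\le C\sqrt\ell\Big(\sum_sp_{i,s}(X(t))^2\Big)^{1/2}\le C\sqrt\ell\Big(\sum_sp_{i,s}(X(t))^{1/\gamma}\Big)^{\gamma},\tag{3}$$
where the last step uses $1/\gamma\le2$.

*The weights.* Fix any history, an arm $i$, and a bin $Q$ containing $n\ge1$ samples of that arm. We claim that
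$$\int_Q\sum_sp_{i,s}(x)^{1/\gamma}\,dx\le C\ell\,n^{1-1/\gamma}.\tag{4}$$
Let $n(x)\ge n$ be the number of samples of arm $i$ in $W(x)$. Then
$$p_{i,s}(x)^{1/\gamma}\le\min\{1,\ C\|x-X(s)\|^{-d}\,n(x)^{-1/\gamma}\}.$$
Samples farther than $\sqrt d$ from $x$ contribute at most $Cn(x)^{1-1/\gamma}\le Cn^{1-1/\gamma}$ in total.

Every other sample in $W(x)$ lies in one of at most $C$ bins $Q'$ near $Q$, and its whole bin lies in $W(x)$. If $Q'$ has $n'$ samples, then $n(x)\ge\max(n,n')$. Integrating over $x$, each sample of $Q'$ contributes at most $C\ell\max(n,n')^{-1/\gamma}$. Summing over these $n'$ samples and over $Q'$ proves (4).

Finally, set
$$\zeta(t)=\sum_iN_i(t)^{1/\gamma-1}\sum_sp_{i,s}(X(t))^{1/\gamma}.$$
Since $X(t)$ is independent of the history and has bounded density, (4) gives $\mathbb E\zeta(t)\le C\ell$. The lemma follows from (2) and (3). ∎

## D Proof of Theorem 2

### D.1 Reduction to One Step

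Generate the noise as $\xi(t)=\xi_{I(t)}(X(t),U(t))$, where $\xi_i(x,\cdot)$ is the quantile function of $\nu_{i,x}$ and the marks $U(t)$ are i.i.d. uniform on $[0,1]$. By Assumption 2, a mark $U\le\sigma_0$ gives noise at most $-\sigma_0$, whichever arm is drawn.

Let the algorithm run forever, and let the rounds occur at the arrival times of an independent Poisson process of rate $h^{-d}$. This does not affect its decisions. The triples $z=(s_z,x_z,U_z)$ of time, rescaled context and mark form a Poisson process $\Pi$ with intensity between $1/\kappa$ and $\kappa$. We write $\xi_z$ for the noise realized at $z$.

Set
$$B=5K+6,\qquad R_0=\lceil\ell^{2B/d}\rceil,\qquad\delta=\ell^{-B}R_0^{-dK}.$$
Since $B(2K+1)\le20K^2$, we have $\delta\ge c\ell^{-20K^2}$.

**Lemma 6.** *Fix a bin $Q$, a candidate $*$ in $Q$, and $\tau\in[m_0,2m]$. Let $n(s)$ count the draws of $*$ in $Q$ up to time $s$. The event*
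$$\mathcal F=\{\text{the initialization ends before }\tau,\quad n(\tau)\ge\delta\tau,\quad n(3\tau)<3\delta\tau\}$$
*has probability at most $T^{-4}$.*

**Proof of Theorem 2 from Lemma 6.** Admissibility gives $m_0\ge\ell^{126K^2}$, so there are at most $T$ bins. By Chernoff bounds, the following hold except with probability $T^{-4}$:

- Each round $t\in[T_0,T]$ occurs at a time in $(th^d/2,\,2th^d)$.
- The initialization gives each arm at least $m_0/(4K\kappa)\ge2\delta m_0$ samples in each bin.

Apply Lemma 6 to all bins, all candidates and all times $\tau=2\cdot3^km_0\le2m$. By a union bound and induction on $k$, with probability at least $1-T^{-2}$ we have $n(\tau)\ge\delta\tau$ at all these times. Since $n$ is nondecreasing, $N_*(Q,t)\ge\delta th^d/6$ for all $T_0<t\le T$. ∎

The rest of this appendix proves Lemma 6. We identify $Q$ with $[0,1]^d$ and consider only points of $\Pi$ with time at most $3\tau$.

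### D.2 Cells and a High-probability Event

Partition $Q^\circ=[1/4,3/4]^d$ into *cells* of side $\rho$ and volume $v=\rho^d$, where
$$\rho=\frac1{2\lceil(\tau\ell^5)^{1/d}\rceil}.$$
Then $c\ell^{-5}\le\tau v\le\ell^{-5}$, and there are at least $\tau\ell^5$ cells. Define
$$M=\ell^{4/d},\qquad H=\rho^{-a},\qquad\theta_R=\frac{\delta R^aH}{\ell^2}\quad\text{for }R\in\{1,R_0\}.$$
Here $H$ is the weight of a sample at distance $\rho$. For a cell $b$, let $b^+\subset Q$ be the set of points within distance $M\rho$ of $b$.

We have $\tau^\gamma\ell^{5/2}\le H\le C(\tau\ell^5)^\gamma$. Together with admissibility and $m_0\le\tau\le2m$, this gives
$$\delta\tau\ge1,\qquad R_0^aH\le\tau,\qquad\theta_1\ge\ell^2\sqrt\tau,\qquad\frac{H}{\ell\tau}\ge c\,\ell^{3/2}\varepsilon.\tag{5}$$
The third inequality is where $\gamma>1/2$ is needed.

Call a finite set of points *regular* if it has the following two properties:

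- Every ball of radius $r\le4\sqrt d$ centered in $Q$ contains at most $C\ell(1+\tau r^d)$ of its contexts.
- Each of its points with $x_z\in Q$ satisfies $|\xi_*(x_z,U_z)|\le\ell$.

Subsets of regular sets are regular. The process $\Pi$ is regular except with probability $T^{-10}$, by Poisson tail bounds on a grid of cubes of volume $1/\tau$ and by sub-Gaussianity.

For a regular set, $x\in Q$, $r\in[\rho,M\rho]$ and $q\ge d$, summing over at most $C\ell$ dyadic shells and using $\tau r^d\le1$ gives
$$\sum_{r\le\|x-x_z\|\le2\sqrt d}\|x-x_z\|^{-q}\le C\ell^2r^{-q},\qquad\sum_{r\le\|x-x_z\|\le2\sqrt d}\|x-x_z\|^{-a}\le C\ell(r^{-a}+\tau)\le C\ell\tau.\tag{6}$$

For any finite set $S$ of points with contexts in $Q$, define
$$\Phi^S_s(x)=\sum_{z\in S:\ s_z\le s}\xi_*(x_z,U_z)\,\|x-x_z\|^{-a},\qquad\Phi^S_s(b)=\frac1v\int_b\Phi^S_s(x)\,dx .$$
Let $S_*$ be the set of points in $Q$ at which $*$ is drawn, and write $\Phi=\Phi^{S_*}$.

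Condition on all times and contexts. If the coefficients $c_z$ depend only on earlier marks and satisfy $|c_z|\le\bar c_z$ with $\bar c_z$ fixed, Azuma's inequality gives
$$\Big|\sum_zc_z\xi_z\Big|\le C\Big(\ell\sum_z\bar c_z^2\Big)^{1/2}$$
except with probability $T^{-10}$. Using this at most $T^3$ times, we obtain an event $\mathcal E$ of probability at least $1-T^{-6}$ on which $\Pi$ is regular and (E1)–(E3) hold.

**(E1)** Consider any round with context in $Q^\circ$, any arm, and the noise part of the numerator of (1) at that context. The samples at distance at least $M\rho$ contribute at most
$$C\ell^{3/2}(M\rho)^{-a}\le C\ell^{-1/2}H$$
in absolute value. The samples outside $Q$ contribute at most $C\ell\sqrt\tau$ in absolute value.

The first bound uses (6) with $q=2a$. The second holds because there are at most $C\ell\tau$ such samples, each of weight at most $4^a$.

**(E2)** Every cell satisfies $|\Phi_{3\tau}(b)|\le C\ell^{3/2}H$.

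Indeed, the average of $\|x-y\|^{-a}$ over $x\in b$ is at most $C\max(\rho,\|x_b-y\|)^{-a}$, where $x_b$ is the center of $b$. By regularity and (6), the squared coefficients sum to at most $C\ell^2H^2$.

**(E3)** For each of the three families of stopping times $u_b\le u_b'\le3\tau$ specified in Appendix D.4,
$$\Big|v\sum_b\big(\Phi_{u'_b}(b)-\Phi_{u_b}(b)\big)\Big|\le C\ell\sqrt\tau .$$

In this sum, the coefficient of $\xi_z$ is $\mathbf 1\{z\in S_*\}$ times the integral of $\|x-x_z\|^{-a}$ over the cells with $u_b<s_z\le u_b'$. It depends only on earlier marks, and it is at most $C$ because $a\le2d/3$.

### D.3 A Rarely Drawn Arm Has Few Live Cells

Let $J$ be $[\tau,2\tau]$ or $[2\tau,3\tau]$, and let $R\in\{1,R_0\}$. A cell $b$ is *$(R,J)$-live for $S$* if $\Phi^S_s(b)\ge-\theta_R$ for all $s\in J$.

**Lemma 7.** *Outside an event of probability $T^{-9}$, the following holds on $\mathcal E\cap\mathcal F$. For each $R$ and $J$, fewer than $\delta\tau\ell^BR^{dK}$ cells are $(R,J)$-live for $S_*$.*

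**Proof.** Fix $R$ and $J$. Call a set $S$ of points with contexts in $Q$ *exceptional* if it is regular, has fewer than $3\delta\tau$ points, and has at least $\delta\tau\ell^BR^{dK}$ live cells. This is a property of $S$ alone. We must show that $S_*$ is not exceptional. As in sample compression (Littlestone and Warmuth, 1986), we first treat a fixed $S$ and then take a union bound.

*Step 1: separated cells.* Fix an exceptional $S$. Discard the live cells $b$ for which $b^+$ contains a context of $S$. There are at most $CM^d|S|\le C\ell^4\delta\tau$ of them, which is less than half of the live cells. From the rest, select in a fixed order a maximal family $\mathcal B(S)$ whose sets $b^+$ are disjoint. Then
$$|\mathcal B(S)|\ge c\,\delta\tau\,\ell^{B-4}R^{dK}.\tag{7}$$

*Step 2: from averages to values.* We show that for $b\in\mathcal B(S)$ and $s\in J$, the set
$$G_s(b)=\{x\in b:\Phi_s^S(x)\ge-3\theta_R\}$$
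has volume at least $cv$.

Let $p=6dK^2$, and let $P$ be the Taylor polynomial of $\Phi_s^S$ at $x_b$ of degree $p-1$. Every context of $S$ is farther than $M\rho$ from $b$. By regularity and (6),
$$\sup_b|\Phi^S_s-P|\le C\ell\rho^p\sum_{z\in S}\|x_b-x_z\|^{-a-p}\le C\ell^3M^{-p}H\le\theta_1 .$$
So the mean $\bar P$ of $P$ on $b$ is at least $-2\theta_R$, and $G_s(b)$ contains $\{x\in b:P(x)\ge\bar P\}$. All norms on the polynomials of degree less than $p$ are equivalent. Therefore
$$\int_b(P-\bar P)_+=\tfrac12\int_b|P-\bar P|\ge cv\sup_b|P-\bar P| .$$
It follows that $\{P\ge\bar P\}$ has volume at least $cv$. This is also true when $P$ is constant.

*Step 3: unlucky clusters.* Divide $b\in\mathcal B(S)$ into $R^d$ equal subcubes $b'$, and put
$$A(b')=\{(s,x,U):\ s\in J,\ x\in G_s(b)\cap b',\ U\le\sigma_0\}.$$
A point configuration has an *unlucky cluster* in $b$ if it has exactly $K$ points with context in $b^+$, and these all lie in a single $A(b')$.

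Let $\lambda(b')$ be the Poisson mass of $A(b')$. By Step 2, $\sum_{b'}\lambda(b')\ge c\tau v\ge c\ell^{-5}$. The total mass of points with context in $b^+$ is at most $C\tau(M\rho)^d\le1$. By Jensen's inequality, an independent copy of $\Pi$ has an unlucky cluster in $b$ with probability at least
$$\frac{e^{-1}}{K!}\sum_{b'}\lambda(b')^K\ge c\,\ell^{-5K}R^{-d(K-1)} .$$
These events are independent over $b\in\mathcal B(S)$. By (7) and $B=5K+6$, the probability that none occurs is at most $\exp(-c\delta\tau\ell^2)$.

*Step 4: all sets at once.* The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for a Poisson process $\Pi$ with finite nonatomic intensity $\mu$ and a measurable $g\ge0$,
$$\mathbb E\sum_{S\subset\Pi,\ |S|=k}g(S,\Pi\setminus S)=\frac1{k!}\int\mathbb E\,g(\{z_1,\dots,z_k\},\Pi)\,d\mu^{\otimes k}.$$
Apply it to the points with context in $Q$, whose total mass is at most $3\kappa\tau$. The probability that some exceptional $S\subset\Pi$ has no unlucky cluster of $\Pi\setminus S$ in any cell of $\mathcal B(S)$ is at most
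$$\sum_{k<3\delta\tau}(3\kappa\tau)^k\,e^{-c\delta\tau\ell^2}\le e^{C\delta\tau\ell-c\delta\tau\ell^2}\le T^{-10}.$$
We exclude this event for each of the four pairs $(R,J)$.

*Step 5: a cluster contradicts greediness.* Suppose that $\mathcal E\cap\mathcal F$ holds and $S_*$ is exceptional. By Step 4, some $b\in\mathcal B(S_*)$ has an unlucky cluster. Since $b^+$ contains no context of $S_*$, arm $*$ is drawn at none of the $K$ cluster points. Hence some arm $j\ne*$ is drawn at two of them. Consider the later of these two rounds, with time $s$ and context $x$. Let $e_j$ and $e_*$ be the noise terms in (2) for the two arms.

Let $w$ be the total weight at $x$ of the earlier cluster points at which $j$ was drawn. These points share a subcube with $x$, so $w\ge cR^aH$. Each has noise at most $-\sigma_0$. All other samples of $j$ lie outside $b^+$. By (E1), (6) and (5),
$$e_j\le-\frac{\sigma_0w-C\ell^{-1/2}H}{w+C\ell\tau}\le-c\,\frac{R^aH}{\ell\tau}.$$

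For arm $*$, we have $x\in G_s(b)$. By (E1) and (5), the numerator of $e_*$ is at least $-3\theta_R-C\ell\sqrt\tau\ge-4\theta_R$. Its denominator is at least $c\,n(\tau)\ge c\delta\tau$. Thus
$$e_*\ge-C\,\frac{R^aH}{\ell^2\tau}.$$

Since $*$ is a candidate and $h^\beta\le\varepsilon$, inequality (2) shows that the prediction for $*$ exceeds that for $j$ by at least
$$c\,\frac{R^aH}{\ell\tau}-C\,\frac{R^aH}{\ell^2\tau}-C\varepsilon .$$
This is positive by (5). The round comes after the initialization, so the algorithm cannot have drawn $j$. This is a contradiction. ∎

### D.4 Proof of Lemma 6

For each cell $b$, define two stopping times:

- $\alpha_b$ is the first $s\in[\tau,2\tau]$ with $\Phi_s(b)<-\theta_{R_0}$. If there is none, $\alpha_b=2\tau$. Let $\mathcal D$ be the set of cells for which there is one.
- $\omega_b$ is the first $s\in[2\tau,3\tau]$ with $\Phi_s(b)<0$. If there is none, $\omega_b=3\tau$. Let $\mathcal L$ be the set of cells for which there is none.

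The three families in (E3) are $(\alpha_b,2\tau)$, $(0,2\tau)$ and $(2\tau,\omega_b)$. We show that $\mathcal E\cap\mathcal F$ is incompatible with the conclusion of Lemma 7.

Lemma 7 with $R=R_0$ says that fewer than $\tau$ cells lie outside $\mathcal D$. So $\mathcal D$ covers at least half of $Q^\circ$. By (E3) for $(\alpha_b,2\tau)$,
$$v\sum_{b\in\mathcal D}\Phi_{2\tau}(b)\le-2^{-d-1}\theta_{R_0}+C\ell\sqrt\tau .$$
By (E3) for $(0,2\tau)$, we have $v\sum_b\Phi_{2\tau}(b)\ge-C\ell\sqrt\tau$. Subtracting gives
$$v\sum_b\big(\Phi_{2\tau}(b)\big)_+\ge2^{-d-1}\theta_{R_0}-C\ell\sqrt\tau .$$

Now apply (E3) to $(2\tau,\omega_b)$. A cell with $\Phi_{2\tau}(b)<0$ has $\omega_b=2\tau$ and contributes no increment. Any other cell outside $\mathcal L$ is stopped at a negative value. Hence
$$v\sum_{b\in\mathcal L}\Phi_{3\tau}(b)\ge v\sum_b\big(\Phi_{2\tau}(b)\big)_+-C\ell\sqrt\tau\ge c\,\theta_{R_0}\ge c\,\delta H\ell^{B-2},\tag{8}$$
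where we used (5) and $R_0^a\ge\ell^B$.

Every cell of $\mathcal L$ is $(1,[2\tau,3\tau])$-live. Lemma 7 with $R=1$ therefore gives $|\mathcal L|<\delta\tau\ell^B$. By (E2) and $\tau v\le\ell^{-5}$,
$$v\sum_{b\in\mathcal L}\Phi_{3\tau}(b)\le C\,\delta H\ell^{B-7/2}.$$
This contradicts (8) for large $T$. Thus $\mathbb P(\mathcal F)\le T^{-6}+T^{-9}\le T^{-4}$. ∎

## E Proofs on Regret

### E.1 Proof of Theorem 3

The initialization costs at most $T_0$. The failure events of Lemma 1 and Theorem 2 contribute at most $2/T$, so we work outside them.

For $t>T_0$, let $i^*(t)$ be a best arm at the center of the bin of $X(t)$. Smoothness, the greedy rule and Lemma 1 bound the regret in round $t$ by
$$Ch^\beta+C\sqrt\ell\,\zeta(t)^\gamma\big(N_{I(t)}(t)^{\gamma-1}+N_{i^*(t)}(t)^{\gamma-1}\big).$$
Both counts are positive, because the initialization gives every arm a sample in every bin on the event of Appendix D.1. A harmonic sum for each arm and bin, and Theorem 2, give respectively
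$$\sum_{t>T_0}\frac1{N_{I(t)}(t)}\le C\ell h^{-d},\qquad\sum_{t>T_0}\frac1{N_{i^*(t)}(t)}\le C\ell^{20K^2+1}h^{-d}.$$
By Hölder's inequality with exponents $1/\gamma$ and $1/(1-\gamma)$, followed by Jensen's inequality,
$$R(T)\le T_0+\frac2T+CTh^\beta+C\sqrt\ell\,(T\ell)^\gamma\big(\ell^{20K^2+1}h^{-d}\big)^{1-\gamma}.$$
We have $T^\gamma h^{-d(1-\gamma)}=T\varepsilon\ge1$, $h^\beta\le\varepsilon$ and $1-\gamma<1/2$. Hence
$$R(T)\le T_0+C\ell^{10K^2+3/2}\,T\varepsilon\le T_0+\ell^{11K^2}T\varepsilon .\qquad∎$$

### E.2 Proof of Corollary 4

For this $h$, we have $ch^{-2\beta}\le m\le h^{-2\beta}$. Hence $h^\beta\le m^{-1/2}\le\varepsilon$, and $T/\sqrt m$ is of order $T^{(\beta+d)/(2\beta+d)}$.

In (i), $m_0\ge\sqrt m$ and $m^{\gamma-1/2}=\ell^{42K^2}$. The inputs are therefore admissible for large $T$, and $\varepsilon=\ell^{42K^2}/\sqrt m$.

In (ii), $m_0^\eta\ge\ell^{21K^2}$, $\varepsilon\le T^\eta/\sqrt m$, and $T_0=\tilde O(T/m)$.

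Theorem 3 gives both bounds. ∎

### E.3 Proof of Proposition 5

In both parts, the instance with $f_1\equiv1$ and $f_j\equiv0$ for $j>1$ has regret at least $cT_0$.

(i) Take $f_1\equiv\varepsilon$ and $f_j\equiv0$ for $j>1$. Arm 2 is a candidate in every bin. By Theorem 2, it is drawn at least $c\ell^{-20K^2}T$ times in expectation, and each draw costs $\varepsilon$.

(ii) We may assume $T_0\le T/2$, since otherwise the regret is already of order $T$.

First take $f_2\equiv1/2$ and $f_1(x)=1/2+ch^\beta\sin(2\pi x_1/h)$, which satisfy Assumption 1 for small $c$. Given the past, the drawn arm is constant on each bin. So every round costs at least $ch^\beta$ in expectation.

Next we use the classical failure of the greedy rule (see Banihashem et al., 2023). Take $f_1\equiv\Delta=m_0^{-1/2}$ and $f_2\equiv0$, and generate the rewards in advance as one i.i.d. sequence for each arm and bin. Fix a bin. By Chebyshev's inequality, with probability at least $1/2$ both initial counts $n_1,n_2$ lie in $[m_0/4,m_0]$. Given such counts, consider two independent events:

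- The mean of the first $n_1$ rewards of arm 1 is below $-3\Delta$. This has probability at least $\mathbb P(N(0,1)<-4)$.
- For every $n\ge n_2$, the mean of the first $n$ rewards of arm 2 exceeds $-3\Delta$. Sample means form a reverse martingale, so by Doob's inequality this has probability at least $1-1/(9n_2\Delta^2)\ge5/9$.

On both events, arm 1 is never drawn in this bin after the initialization. The events are independent of the later contexts, so $R(T)\ge c(T-T_0)\Delta\ge cT/\sqrt{m_0}$.

The last inequality of the proposition follows from the identity
$$T_0^{\beta}\,\big(T/\sqrt{m_0}\big)^{2\beta}\,(Th^\beta)^d=T^{2\beta+d}.\qquad∎$$

### E.4 The Known Minimax Lower Bound

Take uniform contexts, standard Gaussian noise, and $h$ as in Corollary 4. Let $f_j\equiv1/2$ for $j>1$. On each bin $Q$, let
$$f_1(x)=\tfrac12+c\,s_Q\operatorname{dist}(x,\partial Q)^\beta,$$
where the $s_Q$ are independent uniform signs. For small $c$, Assumption 1 holds. Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $2c^2Th^{2\beta+d}\le1/2$. By Pinsker's inequality, at each context in the interior of a bin, any algorithm draws a suboptimal arm with probability at least $1/4$. Its average regret is therefore at least a constant times $Th^\beta$, which is of order $T^{(\beta+d)/(2\beta+d)}$.
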